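# The Homology of the Feasible Set in Markov–Dubins Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov–Dubins interpolation problem asks for a shortest planar curve of curvature at most $a$ that visits given nodes in order and has prescribed end tangents. We determine the integral homology, the stable homotopy type and the path components of its feasible set, for any number of nodes. We assume only that no block of consecutive nodes carries an abnormal extremal. For given nodes and tangents, this excludes finitely many values of $a$ in each bounded interval. The homology is free. Its generators and their degrees are found by propagating two abnormal curves from node to node and counting their switchings. In degree zero we obtain a Whitney–Graustein theorem for interpolants, and each component contains a local minimizer. Up to winding, the number of generators is bounded above and below by exponentials in the number of nodes.

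*Key words:* Markov–Dubins path, Interpolation, Constrained curvature, Abnormal extremal, Homology of path spaces.

**AMS subject classifications.** Primary 49K15, 58D10. Secondary 53A04, 55N30.

## 1 Introduction

Let $p_0,\dots,p_N\in\mathbb R^2$ be nodes with $p_{i-1}\ne p_i$, let $v_0,v_N$ be unit vectors, and let $a>0$. Kaya [8] studied the problem

$$
\text{(P)}\quad\begin{cases}\min\ t_N\\ \text{s.t. } z(t_i)=p_i,\quad 0=t_0<t_1<\dots<t_N,\\ \phantom{\text{s.t. }}\dot z(0)=v_0,\quad \dot z(t_N)=v_N,\\ \phantom{\text{s.t. }}\|\dot z\|=1,\quad \|\ddot z\|\le a\ \text{ a.e.},\end{cases}
$$

in which the times $t_i$ are free. We take $\dot z$ to be Lipschitz. The part of a curve between $p_{i-1}$ and $p_i$ is its $i$th *stage*. This paper concerns the global shape of the set of feasible curves.

### 1.1 Existing results for two nodes

Dubins [3] solved (P) for $N=1$. In [4] he showed that two feasible curves with equal total turning need not be deformable into each other, so the Whitney–Graustein theorem [13] fails under a curvature bound. Ayala and Rubinstein [2] classified the components for $N=1$, and Ayala [1] treated free end tangents.

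The strongest results are due to Saldanha and Zühlke [11, 12]. For $N=1$ and a strict curvature bound, they proved that each component is contractible or homotopy equivalent to a sphere, and that spheres of all positive dimensions occur. To our knowledge, not even the components have been classified for $N\ge2$.

### 1.2 Interpolation

Kaya [8] derived the maximum principle for (P) and showed that it has *abnormal* solutions, for which the multiplier of the length vanishes. His experiments produced many apparently locally optimal curves, and he expected their number to grow exponentially with $N$. For nodes at least $4/a$ apart, Goaoc, Kim and Lazard [5] reduced (P) to a possibly exponential family of convex problems.

The topology of the feasible set measures the nonconvexity that no parameterization of the curves can remove. It cannot be read off from the case $N=1$. Adjacent stages share an unknown heading, and the homotopy type of each stage jumps as its end headings vary. Thus the projection to the headings at the nodes is in general not a fibration.

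### 1.3 Contributions of the current paper

We show that abnormal curves govern this topology. A *pattern* is a set of stages, together with a real angle representing the chord direction of each. Section 2 gives an elementary procedure, the *sweep*, which follows two abnormal curves through these stages. It declares the pattern *essential* or not, and gives each essential pattern a degree.

Our results hold for *regular* data, meaning that no block of consecutive nodes carries an abnormal extremal. By Lemma 1, only a discrete set of values of $a$ is excluded. For each value of the total turning we prove the following.

- The homology of the feasible set is free, with one generator for each essential pattern. After two suspensions the feasible set is a wedge of spheres (Theorem 1).
- The path components correspond to the essential patterns of degree zero, and each contains a local minimizer of (P) (Theorem 2).
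- Up to winding, the number of generators lies between the Fibonacci numbers $F_N$ and $F_{2N+1}$. The lower bound is attained (Corollary 1).

The central fact is that a pattern of any length contributes at most one sphere. We prove it by showing that a stage transforms an interval of headings into another interval, with a shift of homological degree.

Several ideas come from earlier work. The distinction between headings that oscillate by more or by less than $\pi$ is taken from [11, 12], where alternating sign strings also appear. Separating heading from speed is classical in the theory of regular curves. Treating a stage as a sheaf kernel is suggested by [6].

Section 2 describes abnormal curves and the sweep. Section 3 reduces the problem to heading functions, and Section 4 analyses one stage. The main results are proved in Section 5 and illustrated in Section 6. Section 7 lists open problems.

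## 2 Optimal Control Formulation and Abnormal Curves

We scale the plane so that $a=1$, unless $a$ is mentioned explicitly. Put $q_i=p_i-p_{i-1}$, $d_i=\|q_i\|$ and $e(\theta)=(\cos\theta,\sin\theta)$.

As in the multistage formulation of [8], stage $i$ is traversed on a unit interval, here $[i-1,i]$, at a constant speed $\tau_i$. We write $\int_i$ for integration over this interval. Fix real numbers $\theta_0,\theta_f$ with $e(\theta_0)=v_0$ and $e(\theta_f)=v_N$, and let

$$
\begin{aligned}
\mathcal K&=\{(\tau,\theta)\in(0,\infty)^N\times W^{1,1}(0,N):\ \theta(0)=\theta_0,\ |\theta'|\le\tau_i\text{ a.e. on stage }i\},\\
E(\tau,\theta)&=\Big(\tau_1\!\int_1e(\theta),\ \dots,\ \tau_N\!\int_Ne(\theta),\ \theta(N)\Big),\\
X&=\{\gamma\in\mathcal K:\ E(\gamma)=(q_1,\dots,q_N,\theta_f)\}.
\end{aligned}
$$

We give $X$ the topology of $\mathbb R^N\times W^{1,1}$. The feasible set of (P) is the disjoint union of these spaces over the choices of $\theta_f$. The set $\mathcal K$ is convex, and $E$ is smooth for the uniform norm.

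A *serpentine* with axis $\phi$ is a unit-speed curve whose heading moves at unit rate back and forth between $\phi-\pi/2$ and $\phi+\pi/2$. It is a chain of unit semicircles. Their centres and their junctions, called *switching points*, lie on a line of direction $e(\phi)$.

An *abnormal chain* is a $C^1$ curve through consecutive nodes $p_j,\dots,p_k$, $j<k$, each of whose stages is an arc of a specified serpentine, with the following properties.

- At each interior node the curvature is continuous, and the node is a switching point of neither serpentine.
- Each end is a switching point, or is $p_0$ with tangent $v_0$, or is $p_N$ with tangent $v_N$.

The data are *regular* if there is no abnormal chain. In particular, no $d_i$ is then an even integer.

**Lemma 1 (Regular Data).**

(a) *If the data are regular, then $0$ is an interior point of $DE(\gamma)(\mathcal K-\gamma)$ for every $\gamma\in X$.*

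(b) *For fixed nodes and end tangents, each bounded interval contains only finitely many $a$ for which the data are not regular.*

*Proof.* (a) Otherwise this convex set has a nonzero supporting vector $(\rho_1e(\phi_1),\dots,\rho_Ne(\phi_N),\nu)$ at $0$, with $\rho_i\ge0$. Let $L$ be its scalar product with $E$. Define a continuous $\lambda$ by $\lambda'=\tau_i\rho_i\sin(\theta-\phi_i)$ and $\lambda(N)=\nu$. Then

$$
DL(\gamma)(\tilde\gamma-\gamma)=\sum_i(\tilde\tau_i-\tau_i)\,\rho_i\!\int_i\cos(\theta-\phi_i)+\int\lambda\,(\tilde\theta'-\theta').\tag{1}
$$

This is nonnegative on $\mathcal K$. Hence $\theta'=-\tau_i\operatorname{sgn}\lambda$ where $\lambda\ne0$, and $\rho_i\cos(\theta-\phi_i)-|\lambda|$ has mean zero on stage $i$. Its derivative vanishes a.e., so

$$|\lambda|=\rho_i\cos(\theta-\phi_i).$$

These are the abnormal conditions of [8]. Some $\rho_i$ is positive, since otherwise $\nu=0$ as well. On such a stage the zeros of $\lambda$ are simple, and the stage is a serpentine arc. Extend it in both directions, stopping at the first node where $\lambda=0$ or at an end of the curve. The result is an abnormal chain.

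(b) Conversely, an abnormal chain $\gamma$ for the bound $a$ carries such a $\lambda$ on its own stages, now with $a|\lambda|=\rho_i\cos(\theta-\phi_i)$. One chooses the $\rho_i>0$ successively to make $\lambda$ continuous.

Let $\tilde\gamma$ be a nearby chain of the same kind for a bound $\tilde a$. Formula (1) still holds, because at each end either $\lambda$ vanishes or the heading is fixed. Its right side is at least $(a-\tilde a)\sum\tilde\tau_i\int_i|\lambda|$. Its left side is $O(\|\tilde\gamma-\gamma\|_\infty^2)$, because $L(\tilde\gamma)=L(\gamma)$. Thus no analytic family of chains can be parameterized by $a$.

For bounded $a$ the chains have boundedly many arcs, so they form a semialgebraic family. Infinitely many exceptional values would contain an interval, and semialgebraic selection would give such an analytic family. ∎

**Lemma 2 (Serpentine Arcs Between Two Nodes).** *Let $p=(0,0)$ and $q=(d,0)$, where $2j<d<2j+2$ for an integer $j\ge0$. Put*

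$$\omega(d)=\frac\pi2-(-1)^j\arccos\frac{d^2+4j(j+1)}{(4j+2)d}\in(0,\pi).$$

*Lift headings so that the axis satisfies $|\phi|<\pi/2$. As curves, the serpentine arcs from $p$ to $q$ are exactly the following.*

(a) *Two arcs that start at a switching point, each with $j$ interior switching points. One has initial heading $\omega$ and turns right. The other is its mirror image.*

(b) *For each $|\alpha|<\omega$ and $\varepsilon=\pm1$, one arc with initial heading $\alpha$ and initial curvature $\varepsilon$. It does not start at a switching point, and it has at least one in its interior.*

*Proof.* Along a serpentine, the distance from a switching point increases strictly. This gives (a). The value of $\omega$ follows from the cosine rule in the triangle formed by $p$, $q$ and the last centre, whose sides are $d$, $1$ and $2j+1$.

For (b), take $\varepsilon=1$ by reflection. Let $c$ be the centre of the left-turning circle at $p$ with heading $\alpha$, so that $\|q-c\|^2=1+d^2+2d\sin\alpha$. If $\|q-c\|\le1$, the only possible arc is a single circular arc from (a).

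Suppose $\|q-c\|>1$. The distance from $c$ increases strictly once a serpentine has left its semicircle about $c$. By rotation about $c$, exactly one serpentine uses half of this oriented circle and later meets $q$. Its axis satisfies $\langle q-p,e(\phi)\rangle>0$, so it has a continuous lift $\phi(\alpha)\in(-\pi/2,\pi/2)$. We obtain an arc from $p$ exactly when $|\alpha-\phi(\alpha)|\le\pi/2$. By (a), the equality $\alpha-\phi(\alpha)=\pm\pi/2$ forces $\alpha=\pm\omega$.

If $d>2$, then $\phi(\alpha)$ is defined on $\mathbb R$, and the intermediate value theorem finishes the proof. If $d<2$, then $\omega=\arcsin(d/2)$, and the domain of $\phi$ within $[-\pi,\pi]$ is $[-\pi,-\pi+\omega)\cup(-\omega,\pi]$. On the first interval $\alpha-\phi(\alpha)$ stays below $-\pi/2$. On the second it tends to $\pi/2-2\omega$ at the left end and exceeds $\pi/2$ at the right end. The same conclusion follows. ∎

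Reversing a heading function in time preserves the displacement. Hence Lemma 2 also applies to final headings, which lie in $[-\omega,\omega]$.

### The sweep

A *graded interval* $(I,\delta)$ is a nonempty interval of headings together with an integer. Each finite end has a sign and an index:

| End | Sign | Index |
|---|---|---|
| lower, closed | $+$ | $\delta+1$ |
| lower, open | $-$ | $\delta$ |
| upper, closed | $-$ | $\delta+1$ |
| upper, open | $+$ | $\delta$ |

A single point has two closed ends.

Let $\psi_i\in\mathbb R$ satisfy $d_ie(\psi_i)=q_i$. The corresponding *window* is $W_i=(\psi_i-\omega(d_i),\psi_i+\omega(d_i))$. One step of the sweep transforms $(I,\delta)$ as follows.

1. Replace $I$ by $I\cap W_i$. If this is empty, the sweep *dies*. Otherwise, declare closed every end that is also an end of $W_i$.
2. From each end, shoot the arc of Lemma 2 with that initial heading and with initial curvature equal to the sign of the end.
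3. If the end has index $m$ and its arc has $k$ interior switching points, record the final heading, the final curvature and the number $m+k-1$. The new graded interval is the one whose ends have these positions, signs and indices.

For regular data no shot arc ends at a switching point, since tracing it backwards would give an abnormal chain. Lemma 6 will show that the graded interval in step 3 always exists.

A *pattern* $P$ is a set $S\subset\{1,\dots,N\}$ with a choice of $\psi_i$ for each $i\in S$. Its *blocks* are the maximal sets $\{j,\dots,k\}$ of consecutive stages in $S$. Sweep through a block, starting from $(\{\theta_0\},-1)$ if $j=1$ and from $(\mathbb R,0)$ if $j>1$. The block is *essential* if the sweep survives and its output $(I,\delta)$ satisfies one of these conditions.

- $k<N$ and the two ends have opposite signs. The degree is their common index.
- $k=N$ and $\theta_f\in I$. The degree is $\delta$.

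A pattern is *essential* if all its blocks are, and $\deg P$ is the sum of their degrees. The empty pattern is essential of degree zero.

## 3 Reduction to Heading Functions

Let $A$ be the affine space of $\theta\in W^{1,1}(0,N)$ with end values $\theta_0$ and $\theta_f$. Let $\Omega_i\subset A$ consist of those $\theta$ for which

$$q_i-\int_i|\theta'|\,e(\theta)\tag{2}$$

is interior to the convex cone generated by the values of $e(\theta)$ on stage $i$. This set is open. Put $\Omega_S=\bigcap_{i\in S}\Omega_i$ and $\Omega=\Omega_{\{1,\dots,N\}}$.

We call $\theta$ *diffuse* on stage $i$ if its oscillation there exceeds $\pi$. The cone is then the whole plane, so $\theta\in\Omega_i$.

**Lemma 3 (Eliminating the Speed).** *Let the data be regular. Let $X^*\subset X$ consist of the curves for which, on every stage, $\theta$ is nonconstant and $|\theta'|<\tau_i$ a.e. Then the inclusion $X^*\to X$ and the map $X^*\to\Omega$, $(\tau,\theta)\mapsto\theta$, are weak homotopy equivalences. The path components of $X$ are open in the uniform topology.*

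*Proof.* Let $\gamma_b$ be a compact continuous family in $X$. By Lemma 1(a), for each $b$ there are finitely many $\kappa\in\mathcal K$ whose images $DE(\gamma_b)(\kappa-\gamma_b)$ are the vertices of a simplex surrounding $0$. By increasing their speeds slightly, we make their constraints strict with a positive margin.

A partition of unity now gives continuous elements $\kappa(b,h)$, affine in a small vector $h$, with $DE(\gamma_b)(\kappa(b,h)-\gamma_b)=h$. They satisfy $|\theta'|\le\tau_i-2\eta$ for some $\eta>0$. Let $\sigma_l$ be a sawtooth heading function of slopes $\pm\eta$ and period $1/l$, vanishing at the integers. Put

$$\gamma_{b,t}=\gamma_b+t\,(\kappa(b,h)+\sigma_l-\gamma_b).\tag{3}$$

Then $(E(\gamma_{b,t})-E(\gamma_b))/t=h+O(t)+O(1/l)$, with $h$-derivative $\mathrm{Id}+O(t)$. For $t\le t_0$ and large $l$, the contraction principle gives a unique small $h$, continuous in $(b,t)$, with $\gamma_{b,t}\in X$.

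The curvature constraints are strict for $t>0$. A compact subfamily lying in $X^*$ stays there if $t_0$ is small. At $t=t_0$, the derivative of the heading is $t_0\sigma_l'$ plus an element of a compact subset of $L^1$ independent of $l$. Since $\sigma_l'$ has no convergent subsequence on any stage, every stage is nonconstant for large $l$. Thus $X^*\to X$ is a weak equivalence.

If $\tilde\gamma\in X$ is uniformly close to $\gamma\in X$, use the elements $\kappa$ chosen for $\gamma$. The correction (3), at $t=t_0$, then applies along the segment joining the two curves, and at its ends it applies for all $t\le t_0$. This gives a path in $X$ and proves the last assertion.

Let $V$ be the space of pairs $(v,\theta)\in L^1\times A$ with $\theta$ nonconstant on each stage, $v>|\theta'|$ a.e., and $\int_ive(\theta)=q_i$. For nonconstant $\theta$, the integrals $\int_iwe(\theta)$ with $w>0$ fill exactly the interior of the cone, and continuous $w$ suffice. Hence $V\to\Omega$ is onto with convex fibres. Correcting $w$ by multiples of two fixed functions on each stage gives local sections. By a partition of unity, $V\to\Omega$ is a homotopy equivalence.

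Finally, $V$ deformation retracts onto $X^*$. On each stage, reparameterize by the inverse of $(1-t)\,\mathrm{id}+t\ell$, where $\ell$ is normalized arc length. This is continuous because the maps $f\mapsto(f\circ\ell)\ell'$ are surjective isometries of $L^1$ that depend strongly continuously on $\ell$. ∎

For a pattern $P$, let $G_P$ be the set of $\theta\in\Omega_S$ which, on each stage $i\in S$, are not diffuse and take the value $\psi_i$. It is closed in $\Omega_S$.

If $\theta\in\Omega_i$ is not diffuse, then $q_i$ is interior to the cone, so exactly one $\psi_i$ lies strictly inside the range of $\theta$. For fixed $S$, the sets $G_P$ therefore have the disjoint open neighbourhoods

$$V_P=\{\theta\in\Omega_S:\ |\theta-\psi_i|<\pi\text{ on each stage }i\in S\}.$$

We compute with piecewise linear headings having at least $n$ inner vertices on each stage. Their vertex values form a space $\mathbb R^D$. The dyadic models have dense union in $A$, so the homology of a pair of open sets is the direct limit of that of its models [10]. If $G$ is closed in an open set $M\subset\mathbb R^D$, duality gives

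$$H_r(M,M\setminus G)\cong H_c^{D-r}(G).\tag{4}$$

Coefficients are integers throughout. We use the sheaf notation of [7]. Thus $\mathbb Z_T$ is the constant sheaf on a locally closed set $T$, extended by zero, and $\mathbb Z_T[m]$ places it in degree $-m$. The stalks of $Rf_!\mathbb Z_T$ compute $H_c^*$ of the fibres of $T$. A half-open interval has $H_c^*=0$.

**Lemma 4 (Splitting).** *The inclusions induce an isomorphism*

$$H_r(\Omega)\cong\bigoplus_PH_r(\Omega_S,\Omega_S\setminus G_P).$$

*Proof.* Work in a finite model. Let $C_i$ be the closed convex set where stage $i$ is not diffuse. Inspection of stalks gives an exact sequence

$$0\to\mathbb Z_{\Omega_i}\to\mathbb Z_{\mathbb R^D}\oplus\mathbb Z_{\Omega_i\cap C_i}\to\mathbb Z_{C_i}\to0.$$

Tensor the first arrows, one stage at a time. This gives a map $\mathbb Z_\Omega\to\bigoplus_P\mathbb Z_{G_P}$, which induces the stated map under (4).

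Each successive cokernel is a sum of sheaves $\mathbb Z_T$, where $T$ is cut out of some $C_i$ by conditions not involving the inner vertices of stage $i$. Forgetting those vertices is a proper map on $T$ with convex fibres. Hence $H_c^s(T)=0$ for $s>D-n$, and the map is an isomorphism for $r<n-1$. Now pass to the direct limit. ∎

## 4 Propagation Through a Stage

Consider one stage, with chord length $d\notin2\mathbb Z$, chord angle $\psi=0$, end headings $\alpha,\beta$, and $n>d+2$ inner vertices. Introduce an auxiliary axis $\phi$, and put

$$\Lambda=\{(\alpha,\beta,\phi):\ |\phi|,\ |\alpha-\phi|,\ |\beta-\phi|\le\pi/2\},\qquad x=\sin(\alpha-\phi),\quad y=\sin(\beta-\phi).$$

The subsets $x=\pm1$ and $y=\pm1$ are the *walls* of $\Lambda$.

Let $\tilde G$ be the set of pairs $(\theta,\phi)$ with $|\phi|\le\pi/2$ and $|\theta-\phi|\le\pi/2$ for which (2) has positive scalar product with $e(\phi)$. Use the coordinates $r_l=\sin(\theta_l-\phi)$ at the inner vertices. The fibre of $\tilde G\to\Lambda$ is then $Q_n(x,y,d\cos\phi)$, where

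$$Q_n(x,y,t)=\{r\in[-1,1]^n:\ |r_1-x|+|r_2-r_1|+\dots+|y-r_n|<t\}.$$

Let $\mathcal B$ be the direct image with compact supports of $\mathbb Z_{\tilde G}[n]$ on $\Lambda$.

Let $w$ be an alternating word in $\pm1$ of length $k\ge1$, with first letter $\varepsilon$ and last letter $\varepsilon'=(-1)^{k-1}\varepsilon$. The billiard path in $[-1,1]$ from $x$ to $y$ with bounces $w$ has length $2k-\varepsilon x-\varepsilon'y$. Put

$$g_w=d\cos\phi-2k+\varepsilon x+\varepsilon'y,\qquad U_w=\{g_w>0\}\subset\Lambda.\tag{5}$$

To the empty word we attach both functions (5) with $k=0$ and $\varepsilon'=-\varepsilon$. The set $U_\emptyset$ is where both are positive.

**Lemma 5 (Billiard Decomposition).**

(a) *For $t\le d$, the parts $r_1\ge x$ and $r_1\le x$ of $Q_n(x,y,t)$ have $H_c^*=0$. Consequently $\mathcal B$ vanishes on the walls.*

(b) *The complex $\mathcal B$ is a finite iterated extension of the sheaves $\mathbb Z_{U_w}[k]$, one for each word.*

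*Proof.* (a) The length is nondecreasing in $r_1\in[x,1]$. Forgetting $r_1$ therefore gives fibres that are empty, half-open or all of $[x,1]$. Thus

$$H_c^*\big(Q_n(x,y,t)\cap\{r_1\ge x\}\big)=H_c^*\big(Q_{n-1}(1,y,t-1+x)\big).$$

Apply the mirror identity to the right side, and continue. Each further step lowers the length bound by $2$, so we reach the empty set. The other part, and the walls $y=\pm1$, follow by symmetry.

(b) Read the coordinates of $r$ that equal $\pm1$, and merge consecutive repetitions. Let $Y_w^n$ be the set where the result is $w$. It is a union of open faces of the cube, and the words of length at least $k$ form a closed set. (Related complexes are studied in [9].)

Let $w'$ be $w$ without its first letter. Then $Y_w^n$ is the disjoint union of $\{\varepsilon\}\times Y_{w'}^{n-1}$ and the product of a half-open interval with $Y_w^{n-1}$. By induction, $H_c^*(Y_w^n)$ is $\mathbb Z$ in degree $n-k$.

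On every open face in $Y_w^n$, the infimum of the length is the billiard length of $w$. So $Q_n$ meets this face in a nonempty open convex set over $U_w$, and misses it elsewhere. Hence the open inclusion of this part of $\tilde G$ into $U_w\times Y_w^n$ induces isomorphisms on $H_c^*$ of the fibres. Filtering by word length gives (b). ∎

**Lemma 6 (Intervals Propagate to Intervals).** *Let $(I,\delta)$ be a graded interval, and suppose that no arc shot from it ends at a switching point. Put*

$$\mathcal T(I,\delta)=R\beta_!\big(\mathbb Z_{\{\alpha\in I\}}\otimes\mathcal B\big)[\delta+1].$$

*If the sweep dies, then $\mathcal T(I,\delta)=0$. Otherwise step 3 defines a graded interval $(I',\delta')$, and $\mathcal T(I,\delta)\cong\mathbb Z_{I'}[\delta']$.*

*Proof.* All complexes below are constructible. The two *Morse groups* of a complex $\mathcal F$ at a point $\xi$ are the stalks $(R\Gamma_{\{\pm(\beta-\beta(\xi))\ge0\}}\mathcal F)_\xi$. They are exact in $\mathcal F$. On the $\beta$-line, they measure the failure of the maps from a stalk to the nearby stalks on its left and right to be isomorphisms.

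Suppose that $\beta$ is proper on the support of $\mathcal F$ and that only finitely many points of a fibre have nonzero Morse groups. By proper base change, the Morse groups of $R\beta_!\mathcal F$ are then their direct sum [7].

Call a set $T$ *inert* at $\xi$ if the Morse groups of $\mathbb Z_T$ vanish there. For continuous $h$, the sets

$$\{\alpha\in I,\ \phi>h(\alpha,\beta)\},\qquad\{\alpha>h(\beta,\phi),\ |\beta-\phi|\le\pi/2\}\tag{6}$$

are inert, since a homeomorphism preserving $\beta$ makes them products with the $\beta$-axis. The same holds if $>$ is replaced by $<$, or if that inequality is omitted. A difference of two nested inert sets is inert.

*Step 1: critical points.* Call a function (5) *active* at $\xi\in\Lambda$ if it vanishes there. We have

$$\partial_\phi g_w=-d\sin\phi-\varepsilon\cos(\alpha-\phi)-\varepsilon'\cos(\beta-\phi).\tag{7}$$

Consider the heading that runs at unit rate from $\alpha$, through the values $\phi\pm\pi/2$ in the order $w$, to $\beta$. Its displacement along the axis is $2k-\varepsilon x-\varepsilon'y$. Its displacement across the axis is $\varepsilon\cos(\alpha-\phi)+\varepsilon'\cos(\beta-\phi)$. Thus $g_w=\partial_\phi g_w=0$ says exactly that this is a serpentine arc between the two nodes. We call such a point *critical*.

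On a wall, all active functions have the same $\phi$-derivative. Indeed, if $y=\pm1$, the billiard length is congruent to $\varepsilon(y-x)$ modulo $4$. So either all active functions have the same $\varepsilon$, or $x=\pm1$ as well. In both cases (7) gives the claim. The walls $x=\pm1$ are symmetric.

*Step 2: other points contribute nothing.* Let $\xi$ be noncritical. Away from the walls, each nonempty piece $U_w\cap\{\alpha\in I\}$ is locally of the first type in (6). This includes $U_\emptyset$: if both its functions are active, then $\alpha=\beta$ and their $\phi$-derivatives agree.

On a wall, suppose that the common derivative is positive, or that nothing is active. By Lemma 5(a), deleting the lower boundary $\phi=\max(\alpha,\beta)-\pi/2$ from all pieces does not change $\mathcal B$. Every piece then has the local form

$$\{\alpha\in I,\ h_1(\alpha,\beta)<\phi\le h_2(\alpha,\beta)\},$$

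which is inert. If the derivative is negative, delete the upper boundary instead.

*Step 3: contributions of critical points.* Assume for now that neither $\omega$ nor $-\omega$ is an end of $I$. Let $\xi$ be critical, with $\alpha$ in the closure of $I$. Then $\cos\phi>0$, so each piece has at most one active function.

Suppose first that $|x|<1$. Pieces with no active function are inert. Since $\partial_\alpha g_w$ has sign $\varepsilon$, an active piece is locally given by $\varepsilon(\alpha-h(\beta,\phi))>0$.

Let $I^+$ have the same ends as $I$, but be open below and closed above. Let $I^-$ be closed below and open above. By (6), the set $U_w\cap\{\alpha\in I^\varepsilon\}$ is inert. The interval $I$ is obtained from $I^\varepsilon$ by adding its closed ends of sign $\varepsilon$ and removing its open ends of sign $\varepsilon$. So the piece contributes only if $\alpha$ is such an end. Its Morse groups are then those of $\{g_w>0\}$ in the slice $\alpha=\text{const}$, shifted by $[-1]$ if the end is open.

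If $x=\pm1$, then $\alpha=\pm\omega$ is interior to $I$. Use $x$ instead of $\alpha$ as a coordinate. The same argument applies, with the wall acting as a closed end of sign $\mp$. This is the convention in step 1 of the sweep.

In either slice, a piece with $\partial_\phi g_w\ne0$ is inert. Here Step 1 ensures that $\xi$ is not on a wall, since it is critical for another word. By Lemma 2, the remaining contributions come exactly from the shot arcs.

For a shot arc, $|y|<1$ by hypothesis, so $\partial_\beta g_w$ has sign $\varepsilon'$. Moreover, $\partial_\phi^2g_w=-2k<0$ in a slice $\alpha=\text{const}$, and $\partial_\phi^2g_w=-2k-1$ in a slice $x=\pm1$. After a change of the coordinate $\phi$, the set $\{g_w>0\}$ is therefore

$$\{\varepsilon'(\beta-\beta_0)>\phi^2\},$$

where $\beta_0$ is the final heading. Its nonempty fibres are open intervals. Collecting the shifts, an end of index $m$ contributes the Morse groups of

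$$\mathbb Z_{\{\varepsilon'(\beta-\beta_0)>0\}}[m+k-1].\tag{8}$$

The end of this half-line has sign $-\varepsilon'$, which is the final curvature of the arc.

The two shot arcs give distinct points $\xi$. This needs checking only when $I$ is a point. A common $\xi$ for opposite values of $\varepsilon$ would, by (7), force $\phi=0$ and two even word lengths. Adding the two equations $g_w=0$ would then make $d$ even.

*Step 4: the direct image.* The complex $\mathcal T(I,\delta)$ has compact support. If no arc is shot, it is locally constant and hence zero. Otherwise its only jumps are the two contributions (8), at headings $\beta_1\le\beta_2$, and it vanishes outside $[\beta_1,\beta_2]$.

Suppose $\beta_1<\beta_2$, and let $m'$ be the index recorded at $\beta_1$. If the sign there is $-$, the stalk at $\beta_1$ is zero and the stalks to its right are $\mathbb Z[m']$. If the sign is $+$, both are $\mathbb Z[m'-1]$, and the map between them is an isomorphism. The mirror statement holds at $\beta_2$. So the complex is $\mathbb Z_{I'}[\delta']$, with the ends prescribed by the sweep.

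If $\beta_1=\beta_2$, the complex is supported at one point, and both Morse groups equal its stalk. The signs must then be opposite and the indices equal. This gives the one-point interval, as required.

*Step 5: ends of the window.* By Step 2, $\mathcal T(\{\alpha\},0)$ vanishes for $|\alpha|>\omega$. For $\alpha=\pm\omega$, Step 2 and Lemma 2 show that it is supported at one point. By the symmetry $\alpha\leftrightarrow\beta$, its total cohomology is the stalk of $\mathcal T(\mathbb R,0)$ at $\pm\omega$.

That stalk is zero. For $d<2$, the interval produced from $\mathbb R$ is $(-\omega,\omega)$. For $d>2$, its ends lie in $(-\omega,\omega)$: an arc from Lemma 2(a) with final heading $\pm\omega$ would join two switching points, making $d$ even.

Hence $\mathcal T(I,\delta)$ depends only on $I\cap(-\omega,\omega)$. If this is nonempty, move any of its ends lying at $\pm\omega$ outwards, and apply Steps 3 and 4. ∎

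## 5 Homology and Components of the Feasible Set

**Proposition 1 (The Contribution of a Pattern).** *For regular data, $H_*(\Omega_S,\Omega_S\setminus G_P)$ is $\mathbb Z$ in degree $\deg P$ if $P$ is essential. Otherwise it vanishes.*

*Proof.* Fix a degree $r$, and take a model with $n$ large. Let $\tilde G_P\to\mathbb R^D$ be obtained by adjoining an axis to each stage $i\in S$ and imposing the conditions of $\tilde G$, rotated by $\psi_i$.

On a stage that is not diffuse, the axes with $|\theta-\phi|\le\pi/2$ form the interval

$$J=[\max\theta-\pi/2,\ \min\theta+\pi/2].$$

They generate the dual cone. Thus (2) is interior to the cone exactly when its scalar product with $e(\phi)$ is positive on all of $J$. If $\theta$ is nonconstant, then $J$ is shorter than $\pi$, so the positivity set is $J$, a half-open interval, or empty.

It follows that the direct image of $\mathbb Z_{\tilde G_P}$ is $\mathbb Z_{G_P}$ in degree zero. Its other cohomology sheaves have degree at most $N$ and are supported where some stage is constant, a set of dimension at most $D-n$. For large $n$, therefore,

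$$H_c^{D-r}(G_P)\cong H_c^{D-r}(\tilde G_P).\tag{9}$$

Different blocks involve disjoint variables, so the right side can be computed block by block. Give each of the $D$ vertex variables a shift $[1]$. An unconstrained variable then contributes $\mathbb Z$ in degree zero.

Within a block, integrating out a stage and its initial heading is the operation $\mathcal T$. A free initial heading is represented by $\mathbb Z_{\mathbb R}$. The fixed heading $\theta_0$ is not a variable, so it is represented by $\mathbb Z_{\{\theta_0\}}[-1]$. By Lemma 6, the outcome is zero or the sheaf $\mathbb Z_I[\delta]$ given by the sweep.

If the block ends at $p_N$, we take the stalk at $\theta_f$. Otherwise we apply $R\Gamma_c[1]$. This gives $\mathbb Z[\delta+1]$ for a closed interval, $\mathbb Z[\delta]$ for an open one, and zero for a half-open one. By (4) and the Künneth formula, the assertion holds in degree $r$ in every large model.

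It remains to check that refining the model induces isomorphisms. An inserted vertex can be slid along the heading function without changing its range or the vector (2). So an insertion is homotopic, as a map of pairs, to repeating the first value of the stage. This embeds the old model as a hyperplane in the new one.

Under (4), the induced map is, up to sign, the Mayer–Vietoris connecting map for the two closed half-spaces. Both halves of $\tilde G_P$ have $H_c^*=0$. This follows from Lemma 5(a) if the stage is in $S$, and from a half-line factor otherwise. The comparison (9) applies to the halves too, so the connecting map is an isomorphism for large $n$. ∎

**Theorem 1 (Homology of the Feasible Set).** *For regular data, and for each $\theta_f$, the group $H_r(X;\mathbb Z)$ is free, with a basis indexed by the essential patterns of degree $r$. Moreover, there is a weak homotopy equivalence*

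$$\Sigma^2X_+\simeq\bigvee_{P\text{ essential}}S^{\deg P+2},$$

*where $X_+$ is $X$ with a disjoint base point.*

*Proof.* The first assertion follows from Lemmas 3 and 4 and Proposition 1.

For each $S$, let $M_S$ be the mapping cone of the pair $(\Omega_S,\Omega_S\setminus\bigcup G_P)$, where $P$ runs over the patterns on $S$. Suspend the finitely many maps $\Omega_+\to M_S$ twice, and add them. By Lemma 4 and excision, the resulting map $\Sigma^2\Omega_+\to\bigvee_S\Sigma^2M_S$ is a homology isomorphism.

By excision again, the wedge of the cones of the pairs $(V_P,V_P\setminus G_P)$ maps to $M_S$ by a homology isomorphism. Each of these cones has the homology of a sphere or a point. All the double suspensions are simply connected, so the Hurewicz and Whitehead theorems finish the proof. ∎

Say that stage $i$ is *trapped* in a path component of $X$ if no curve of that component is diffuse on it. The range of the heading on a trapped stage contains exactly one chord angle $\psi_i$, and this angle is constant on the component. The trapped stages and their angles form *the pattern of the component*.

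**Theorem 2 (Components and Local Minimizers).** *Let the data be regular. Two feasible curves can be deformed into each other through feasible curves if and only if they have the same total turning and their components have the same pattern. The patterns that occur are exactly the essential ones of degree zero. Every component contains a local minimizer of* (P) *for the uniform topology on $(\tau,\theta)$.*

*Proof.* By Lemma 3 we may work in $\Omega$. The homotopies used there preserve diffuseness, when $t_0$ is small. By Proposition 1, exactly one component of $\Omega_S$ is contained in $G_P$ if $P$ is essential of degree zero, and none is otherwise.

We use the following observation. Suppose a path in $A$ starts at a function that is diffuse on stage $i$. First add a tall bump inside that stage, supported away from two points that witness diffuseness. Then follow the path with the bump added. The stage stays diffuse throughout, and no other stage is changed. If the last function of the path is also diffuse there, the support can avoid its witnesses too, and the bump can be removed at the end.

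Let $Y$ be a component of $\Omega$ with pattern $P$. By repeated use of the observation, $Y$ contains a function that is diffuse on all stages outside $S$. Any path in $\Omega_S$ starting from this function can be made into a path in $\Omega$ without changing the stages in $S$. So its component in $\Omega_S$ lies in $G_P$, and $P$ is essential of degree zero.

Two components with pattern $P$ give two such functions in the same component of $\Omega_S$. The observation joins them in $\Omega$. Conversely, let $P$ be essential of degree zero. Take a function in the component of $\Omega_S$ contained in $G_P$, and add bumps outside $S$. The result lies in a component of $\Omega$ with pattern $P$.

Finally, the components of $X$ are open, and hence closed, in the uniform topology. The Arzelà–Ascoli theorem gives a shortest curve in each, and this curve is a local minimizer. ∎

Call two patterns *equal up to winding* if they have the same set $S$ and their angles differ by a constant multiple of $2\pi$ on each block. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

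**Corollary 1 (Exponential Growth).** *For regular data, $N\ge2$ and any $\theta_f$, the number of essential patterns up to winding lies between $F_N$ and $F_{2N+1}$. The lower bound is attained.*

*Proof.* A block consisting of one stage $i$ with $1<i<N$ is always essential, because its two arcs are mirror images. There are $F_N$ subsets of $\{2,\dots,N-1\}$ with no two consecutive elements. This proves the lower bound.

In an essential block, consecutive closed windows meet, so $|\psi_{i+1}-\psi_i|<2\pi$. This leaves at most two choices for each pair of consecutive stages in $S$. Summing over $S$, with the transfer matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, gives $F_{2N+1}$.

For equality in the lower bound, take consecutive chords perpendicular, end tangents perpendicular to the end chords, and a small regular value of $a$. Consecutive closed windows are then disjoint, and those of the end stages miss the prescribed headings. So no other block is essential. ∎

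## 6 Examples

**Example 1.** Consider a single stage $i$ with $1<i<N$, for regular data. Both ends start with index $1$, and both arcs have $\lfloor d_i/2\rfloor$ interior switching points. In the original units, $X$ therefore has homology of infinite rank in degree

$$\lfloor a\|p_i-p_{i-1}\|/2\rfloor.$$

Moving the nodes apart raises this degree, but never makes $X$ contractible.

**Example 2.** Let the nodes lie in order on the horizontal axis, with $\theta_0=\theta_f=0$ and regular data. Take all $\psi_i=0$. Every interval in the sweep is symmetric about zero, so all $2^N$ sets of stages carry an essential pattern. For $N=1$, the space $X$ has the homology of $S^0$ when $d_1<4$, of $S^1$ when $4<d_1<\sqrt{32}$, and of $S^2$ when $\sqrt{32}<d_1<8$. The first case is the disconnectedness phenomenon of [4].

**Example 3.** Take the data of [8, Example 1]: the nodes $(0,0)$, $(-0.1,0.3)$, $(0.2,0.8)$, $(1,1)$, the end headings $-60^\circ$ and $-30^\circ$, and $a=3$. In rounded figures, the windows are

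$$108.4^\circ\pm28.3^\circ,\qquad59.0^\circ\pm61.0^\circ,\qquad14.0^\circ\pm108.0^\circ,$$

modulo $360^\circ$. The initial heading misses the first window. The blocks $\{3\}$ and $\{2,3\}$ produce the intervals $[-8.3^\circ,36.4^\circ]$ and $[-8.3^\circ,103.6^\circ)$, which miss the final heading.

For each total turning there is thus one component with no trapped stage. There is also one component for each choice of $\psi_2$, in which only the second stage is trapped. Every component has the homology of a point.

## 7 Conclusion and Open Problems

Abnormal curves are exceptional as solutions of (P). Nevertheless, for all regular data, serpentine arcs determine the homology and the components of the whole feasible set. Testing a pattern takes a bounded number of elementary geometric operations per stage.

Several questions remain open. Theorem 1 gives the homotopy type only after suspension, so it leaves the fundamental groups and cup products undetermined. It also does not describe $X$ at the exceptional values of $a$. Finally, we have not studied the sublevel sets of the length. A version of the sweep that keeps track of length could relate the generators found here to the Morse indices of the stationary solutions, whose nature is raised as an open problem in [8].
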